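\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\infint}{\int_{-\infty}^{\infty}}
\def\convd{\stackrel{\mathcal D}{\rightarrow}}
\def\ex{{\rm E\,}}

\begin{document}
\title{A short proof of asymptotic normality in kernel deconvolution with vanishing error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that we observe $X_j=Y_j+\sigma_nZ_j$, $j=1,\ldots,n$, where the errors $Z_j$ have a known density and $\sigma_n\to0$, and that we wish to estimate the density of the $Y_j$. Van Es and Gugushvili proved three central limit theorems for the deconvolution kernel density estimator in this model. We derive all three from one formula, which writes the second moment as a double integral of the characteristic function of an observation. In each case a change of variables and dominated convergence give the limit. No expansion of the estimator and no tail bound for the deconvolution kernel is needed, and the moment and differentiability conditions of the original theorems can be dropped.
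\end{abstract}

\section{Introduction}

Consider two independent i.i.d.\ sequences $Y_1,Y_2,\ldots$ and $Z_1,Z_2,\ldots$, the first with an unknown density $f$ and the second with a known density $k$. In the deconvolution problem one estimates $f$ from the contaminated values $X_j=Y_j+\sigma_nZ_j$, $j=1,\ldots,n$. Write $\phi_g(t)=\int e^{ity}g(y)dy$ for the Fourier transform of a function $g$. Given a kernel $w$ and a bandwidth $h_n>0$, put $r_n=\sigma_n/h_n$ and, if $\sigma_n>0$, $\rho_n=1/r_n$. The estimator of \citet{ch} and \citet{sc} is
\begin{equation}\label{est}
f_{nh_n}(x)=\frac{1}{nh_n}\sum_{j=1}^n w_{r_n}\Big(\frac{x-X_j}{h_n}\Big),
\qquad
w_r(y)=\frac{1}{2\pi}\infint e^{-ity}\frac{\phi_w(t)}{\phi_k(rt)}\,dt.
\end{equation}

For a constant $\sigma_n$, its limit law was found by \citet{fan91} when $\phi_k$ has algebraic tails (the ordinary smooth case), and by \citet{eu04,eu05} when the tails are exponential (the supersmooth case). The model with $\sigma_n\to0$ goes back to \citet{fan92}, see also \citet{del}. For this model \citet{eg} proved three limit theorems. The first deals with a finite limit of $r_n$, while the second and third deal with $r_n\to\infty$ for supersmooth and ordinary smooth errors, respectively.

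Their proofs, which are the only ones known to us, use two different methods. The first and third follow \citet{parzen} and \citet{fan91}. They require a tail bound for $w_{r_n}$, obtained by integration by parts, local uniform convergence of the density of $X_j$, and an extension of Bochner's lemma. The second and longest follows \citet{eu05}. It splits the estimator into an average of cosines and three remainders, bounds each remainder separately, and treats the cosines by equidistribution modulo $2\pi$. It also relies on two lemmas of the latter paper.

None of these steps occurs below. The summands in \eqref{est} are bounded, so the problem reduces to finding their second moment. We compute it in the frequency domain, as an integral over pairs of frequencies. Let $\chi$ be the characteristic function of $Y_1-x$. If the weight $\phi_w(t)/\phi_k(r_nt)$ is spread over its support, the limit is a multiple of $\int\chi=2\pi f(x)$. If it concentrates fast enough at the two endpoints of the support, the limit is a multiple of $\chi(0)=1$. This also explains why $f$ is absent from the supersmooth limit.

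Two ingredients are borrowed. The double integral comes from the classical covariance formula for the empirical characteristic function, see \citet{fm}; such integrals are a familiar source of variance bounds in deconvolution, see e.g.\ \citet{bc}. The rescaling at the endpoint, together with its exponential majorant, is Laplace's method as used by \citet{eu05}. Closest to our treatment of the supersmooth case is \citet{eu04}, where this rescaling gives a result without moment conditions for the sinc kernel and symmetric stable errors of fixed scale. That proof still approximates the estimator and then uses equidistribution. Here the rescaling is applied directly to the exact second moment.

Section \ref{results} states the theorems and Section \ref{proofs} proves them. Beyond the theorems of Fubini and of dominated convergence, we use only Fourier inversion, Plancherel's identity, the Riemann--Lebesgue lemma and L\'evy's continuity theorem.

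\section{Results}\label{results}

The theorems are numbered as in \citet{eg}, and the hypotheses made there imply ours. The point $x$ is fixed, limits are taken as $n\to\infty$, and $\mathcal N(0,0)$ is the point mass at zero. The following conditions are in force throughout.

\medskip
{\bf Standing assumptions.}

(i) $\phi_f$ is integrable, and $f$ is the continuous version of the density.

(ii) $\phi_k$ has no real zeros.

(iii) $\phi_w$ is real and even, vanishes outside $[-1,1]$, and $|\phi_w|\le1$.

(iv) $h_n\to0$, $nh_n\to\infty$ and $\sigma_n\to0$.

\subsection{The case of a finite limit of $r_n$}

Here the tails of $\phi_k$ play no role.

\medskip
{\bf Assumption A.}

(i) $\phi_w$ is continuous on $(-1,1)$.

(ii) $r_n\to r\in[0,\infty)$.

\begin{theorem}\label{t1}
Under Assumption A,
\[
\sqrt{nh_n}\,\big(f_{nh_n}(x)-\ex[f_{nh_n}(x)]\big)\convd
\mathcal N\Big(0,\ f(x)\infint|w_r(y)|^2dy\Big).
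\]
\end{theorem}

The original statement asks in addition that $\phi_w$ be differentiable and that $\phi_k$ have a bounded derivative.

\subsection{The case $r_n\to\infty$}

We begin with supersmooth errors.

\medskip
{\bf Assumption B.}

(i) $\phi_k(t)\sim Ct^{\lambda_0}\exp(-t^\lambda/\mu)$ as $t\to\infty$, where $\lambda>1$, $\mu>0$, and $\lambda_0$ and $C\ne0$ are real.

(ii) $\phi_w(1-t)=At^\alpha+o(t^\alpha)$ as $t\downarrow0$, where $A\in\mathbb R$ and $\alpha\ge0$.

(iii) $\sigma_n^\lambda/h_n^{\lambda-1}\to\infty$.

\begin{theorem}\label{t2}
Put $\zeta(\rho)=\exp(1/(\mu\rho^\lambda))$. Under Assumption B,
\[
\frac{\sqrt n\,\sigma_n}{\rho_n^{\lambda(1+\alpha)+\lambda_0-1}\zeta(\rho_n)}
\big(f_{nh_n}(x)-\ex[f_{nh_n}(x)]\big)\convd\mathcal N(0,\tau_0^2),
\]
where
\[
\tau_0^2=\frac{A^2}{2\pi^2C^2}\Big(\frac\mu\lambda\Big)^{2+2\alpha}\Gamma(\alpha+1)^2.
\]
\end{theorem}

The original statement also requires $\ex[Y_1^2]<\infty$ and $\ex[Z_1^2]<\infty$. Assumption B~(iii), on the other hand, cannot be weakened to $r_n\to\infty$, see Remark~\ref{sharp}.

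The last theorem concerns ordinary smooth errors.

\medskip
{\bf Assumption C.}

(i) $t^\beta\phi_k(t)\to C$ as $t\to\infty$, where $\beta\ge0$ and $C\ne0$.

(ii) $\phi_w$ is continuous on $(-1,1)$.

(iii) $r_n\to\infty$.

\begin{theorem}\label{t3}
Under Assumption C,
\[
\sqrt{nh_n\rho_n^{2\beta}}\,\big(f_{nh_n}(x)-\ex[f_{nh_n}(x)]\big)\convd
\mathcal N\Big(0,\ \frac{f(x)}{2\pi|C|^2}\int_{-1}^1|t|^{2\beta}|\phi_w(t)|^2dt\Big).
\]
\end{theorem}

The original conditions on $\phi_k'$ and $\phi_w'$ are again not needed, and $C$ may be complex.

\section{Proofs}\label{proofs}

The characteristic functions of $Y_1-x$ and $X_1-x$ are
\[
\chi(u)=e^{-iux}\phi_f(u)\qquad\text{and}\qquad\chi_n(u)=\chi(u)\phi_k(\sigma_nu).
\]
Since characteristic functions are continuous and $\sigma_n\to0$,
\begin{equation}\label{chi}
|\chi_n|\le|\phi_f|\le1,\qquad \chi_n(u_n)\to\chi(u)\quad\text{whenever }u_n\to u\in\mathbb R.
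\end{equation}
We write $M$ for constants that depend neither on $n$ nor on the variables of integration. The first lemma reduces each theorem to the limit of one integral.

\begin{lemma}\label{l1}
Let $0<a_n\to0$ and define
\[
\psi_n(t)=\frac{a_n}{2\pi h_n}\frac{\phi_w(t)}{\phi_k(r_nt)},\qquad
Q_n=\int_{-1}^1\int_{-1}^1\psi_n(s)\overline{\psi_n(t)}\,\chi_n\Big(\frac{s-t}{h_n}\Big)ds\,dt.
\]
If $\int|\psi_n|=o(\sqrt n)$ and $Q_n\to\tau^2<\infty$, then
\begin{equation}\label{clt}
a_n\sqrt n\,\big(f_{nh_n}(x)-\ex[f_{nh_n}(x)]\big)\convd\mathcal N(0,\tau^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{est}, $a_nf_{nh_n}(x)$ is the average of the i.i.d.\ variables
\[
\xi_{nj}=\int_{-1}^1e^{it(X_j-x)/h_n}\psi_n(t)\,dt,\qquad j=1,\ldots,n.
\]
They are real, because $\psi_n(-t)=\overline{\psi_n(t)}$. Fubini's theorem gives
\begin{equation}\label{moments}
\ex[\xi_{n1}^2]=Q_n,\qquad
\ex[\xi_{n1}]=\frac{a_n}{2\pi}\infint\chi(u)\phi_w(h_nu)\,du=O(a_n).
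\end{equation}
Thus $\eta_n=\xi_{n1}-\ex[\xi_{n1}]$ satisfies $\ex[\eta_n^2]\to\tau^2$. Moreover $|\eta_n|\le2\int|\psi_n|$, so $\ex[|\eta_n|^3]=o(\sqrt n)$. By Taylor's formula, for each real $y$,
\[
\big(\ex[e^{iy\eta_n/\sqrt n}]\big)^n=\Big(1-\frac{y^2\tau^2+o(1)}{2n}\Big)^n\to e^{-y^2\tau^2/2},
\]
and L\'evy's continuity theorem yields \eqref{clt}.
\end{proof}

The second lemma finds the limit of $Q_n$ when the weight is spread out. It serves for both Theorem \ref{t1} and Theorem \ref{t3}.

\begin{lemma}\label{l2}
Let $c_n>0$ be bounded and put $p_n(t)=c_n\phi_w(t)/\phi_k(r_nt)$. Suppose that $|p_n|\le M$ and that, for some function $p$, we have $p_n(t_n)\to p(t)$ whenever $t_n\to t$ and $0<|t|<1$. Then \eqref{clt} holds with
\[
a_n=c_n\sqrt{h_n},\qquad \tau^2=\frac{f(x)}{2\pi}\int_{-1}^1|p(t)|^2dt.
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{l1}. Here $a_n\to0$ and $\psi_n=p_n/(2\pi\sqrt{h_n})$, so $\int|\psi_n|=O(h_n^{-1/2})=o(\sqrt n)$. The substitution $s=t+h_nu$ gives
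\[
Q_n=\frac1{4\pi^2}\int_{-1}^1\infint p_n(t+h_nu)\overline{p_n(t)}\,\chi_n(u)\,du\,dt.
\]
By \eqref{chi} the integrand is dominated by $M^2|\phi_f(u)|$ and tends to $|p(t)|^2\chi(u)$ almost everywhere. Since $\int\chi=2\pi f(x)$ by Fourier inversion, $Q_n\to\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The sequence $r_n$ is bounded and $1/\phi_k$ is continuous. Hence Lemma \ref{l2} applies with $c_n=1$ and $p(t)=\phi_w(t)/\phi_k(rt)$. By Plancherel's identity, $(2\pi)^{-1}\int|p|^2=\int|w_r|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The normalising factor of the theorem is $a_n\sqrt n$ with
\[
a_n=h_nr_n^{\lambda(1+\alpha)+\lambda_0}\exp(-r_n^\lambda/\mu),
\]
and we apply Lemma \ref{l1} with this $a_n$. Put
\[
\delta_n=\frac{\mu}{\lambda r_n^\lambda},\qquad
b_n=\frac{\delta_n}{h_n}=\frac{\mu h_n^{\lambda-1}}{\lambda\sigma_n^\lambda}.
\]
Assumption B (iii) says that $b_n\to0$. It follows that $\delta_n\to0$, $r_n\to\infty$ and $a_n=o(h_n)$. As $\lambda>1$, we may take $n$ so large that $r_n\delta_n\le1\le r_n$.

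Define $q_n(v)=\delta_n\psi_n(1-\delta_nv)$ for $0<v<1/\delta_n$, and $q_n(v)=0$ for $v\ge1/\delta_n$. By Assumption B (i) the continuous function
\[
L(y)=\frac{\max(1,y)^{\lambda_0}\exp(-y^\lambda/\mu)}{\phi_k(y)},\qquad y\ge0,
\]
tends to $1/C$ at infinity, and so it is bounded. Writing $t=1-\delta_nv\in(0,1)$ and $\kappa=(\mu/\lambda)^{1+\alpha}/(2\pi)$, we have the identity
\[
\frac{q_n(v)}{\kappa}=\frac{\phi_w(1-\delta_nv)}{\delta_n^\alpha}\cdot L(r_nt)\cdot
\Big(\frac{r_n}{\max(1,r_nt)}\Big)^{\lambda_0}\cdot
\exp\Big(-\frac{1-t^\lambda}{\lambda\delta_n}\Big).
\]
For fixed $v$ the four factors tend to $Av^\alpha$, $1/C$, $1$ and $e^{-v}$. In modulus they are at most $Mv^\alpha$, $M$, $(1+v)^{|\lambda_0|}$ and $e^{-v/\lambda}$. The first bound follows from Assumption B (ii) and $|\phi_w|\le1$, the third from
\[
1\le\frac{r_n}{\max(1,r_nt)}=\frac{r_nt+r_n\delta_nv}{\max(1,r_nt)}\le1+v,
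\]
and the fourth from $1-t^\lambda\ge1-t=\delta_nv$. Therefore, for all $v>0$,
\begin{equation}\label{q}
q_n(v)\to q(v):=\frac{\kappa A}{C}v^\alpha e^{-v},\qquad
|q_n(v)|\le Mv^\alpha(1+v)^{|\lambda_0|}e^{-v/\lambda}.
\end{equation}
In particular $\int|\psi_n|=2\int_0^\infty|q_n|=O(1)$.

The map $(s,t)\mapsto(-s,-t)$ conjugates the integrand of $Q_n$, so $Q_n$ is twice the real part of the integral over $s>0$. Substituting $s=1-\delta_nu$ and $t=\pm(1-\delta_nv)$ there, we obtain
\begin{equation}\label{Q}
\begin{split}
Q_n=2\,{\rm Re}\int_0^\infty\!\!\int_0^\infty\Big[\,&q_n(u)\overline{q_n(v)}\,\chi_n\big(b_n(v-u)\big)\\
&+q_n(u)q_n(v)\,\chi_n\big(2/h_n-b_n(u+v)\big)\Big]du\,dv.
\end{split}
\end{equation}
Fix $u$ and $v$. By \eqref{chi} the first value of $\chi_n$ tends to $\chi(0)=1$. The second tends to zero, because its argument tends to infinity, $|\chi_n|\le|\phi_f|$, and $\phi_f$ vanishes at infinity by the Riemann--Lebesgue lemma. By \eqref{q} and dominated convergence,
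\[
Q_n\to2\Big(\int_0^\infty q(v)\,dv\Big)^2=2\Big(\frac{\kappa A}{C}\,\Gamma(\alpha+1)\Big)^2=\tau_0^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use Lemma \ref{l2} with $c_n=\rho_n^\beta$, noting that $\rho_n\to0$. The function $|\phi_k|$ is even, continuous and positive, so Assumption C (i) gives $1/|\phi_k(y)|\le M(1+|y|)^\beta$ for all $y$. Hence $|p_n|\le M(\rho_n+1)^\beta$, which is bounded. If $t_n\to t\in(0,1)$, then for large $n$
\[
p_n(t_n)=\frac{t_n^\beta\phi_w(t_n)}{(r_nt_n)^\beta\phi_k(r_nt_n)}\to\frac{t^\beta\phi_w(t)}{C}.
\]
Negative $t$ are covered by $p_n(-t)=\overline{p_n(t)}$. Thus the lemma applies, with $|p(t)|^2=|t|^{2\beta}|\phi_w(t)|^2/|C|^2$.
\end{proof}

This proves the three theorems. We close with two by-products of the argument.

\begin{remark}\label{sharp}
Replace Assumption B (iii) by $b_n\to b\in(0,\infty)$, so that still $\delta_n\to0$ and $r_n\to\infty$. The only change in the proof of Theorem \ref{t2} is that the first value of $\chi_n$ in \eqref{Q} tends to $\chi(b(v-u))$. The estimator remains asymptotically normal under the same normalisation, with variance
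\[
2\,\ex\Big[\Big|\int_0^\infty q(v)e^{ibv(Y_1-x)}dv\Big|^2\Big]
=\tau_0^2\,\ex\big[(1+b^2(Y_1-x)^2)^{-1-\alpha}\big].
\]
For $A\ne0$ this is strictly less than $\tau_0^2$. A variance of this form, with $\alpha=0$, was found by \citet{eu04} for Cauchy errors of fixed scale.
\end{remark}

\begin{remark}
The condition $\sigma_n\to0$ was used only in \eqref{chi}. If $\sigma_n=1$ for all $n$, then \eqref{chi} holds with the characteristic function of $Y_1+Z_1-x$ as the limit. Hence Theorem \ref{t2} holds unchanged, and Theorem \ref{t3} holds with $(f*k)(x)$ in place of $f(x)$. In particular, the limit theorem of \citet{eu05} for the density estimator needs no second moment, a possibility raised in \citet{eu04}. Integrability of $\phi_f$ is not needed for this either: in Theorem \ref{t2} it serves only to bound the mean in \eqref{moments}, which is $O(a_n/h_n)=o(1)$ for every density $f$.
\end{remark}

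\end{document}
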